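# A Factor-Three Linear Program for Fortifying Single-Source Networks of Bounded Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien, Sim, and Xu reduce the fortification of a single-commodity network with random demand to a convex stochastic program. Its integrand, the worst-case demand shortfall, is the value of a mixed-integer program whose continuous relaxation has an unbounded gap. We give an exact formulation whose relaxation is within a factor of three of the shortfall, for every fortification and demand vector. The factor is asymptotically tight for this formulation. For a network with $n$ nodes, $m$ arcs, and interdiction budget $R$, the size is $O(m^2R(2n+1)^{2\kappa})$, where $\kappa$ is the genus after the sources are merged. With unit interdiction costs this is polynomial for fixed $\kappa$. In particular, it is polynomial for planar networks with sources on a bounded number of faces and any number of demand nodes. On these networks, linear programming solves the three-level problem up to a factor of three in the argument of the disutility, without violating either budget. We also obtain a factor of five for planar networks with any number of sources when total supply equals total demand.

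*Key words:* Fortification model; network interdiction; planar networks; extended formulation; uncrossing.

## 1. Introduction

The operator of a distribution network must decide where to protect or add capacity before knowing the demand or the location of an attack. Hien et al. (2020) model this as a defender–attacker–defender game. The operator fortifies the network, demand is realized, an interdictor attacks at most $R$ arcs, and the operator reroutes the flow. Their main result, Theorem 1, replaces the two inner levels by a mixed-integer program in the style of Wood (1993). They then minimize the expected disutility of the shortfall by stochastic approximation, solving one mixed-integer program per iteration.

On arbitrary networks this step is hard even to approximate. By Wood (1993), it is NP-hard to decide whether the interdictor can cause any shortfall, which rules out every finite ratio unless P = NP; see also Chestnut and Zenklusen (2017). The guarantees of Burch et al. (2003) and of Chestnut and Zenklusen concern the flow that survives, and they give no relative bound on the shortfall. Altner et al. (2010) show that the relaxation of Wood's formulation is weak for the surviving flow as well.

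More is known for networks drawn in the plane or on a surface. With one source and one sink, Phillips (1993) solves planar interdiction in pseudo-polynomial time, and Drange et al. (2026) treat the removal of $k$ edges in graphs of bounded genus. These methods do not cover many demand nodes, because adding a common sink can make the genus arbitrarily large. The closest result to ours is due to Zenklusen (2010). For planar networks with many terminals and equal total supply and demand, he finds the least budget that causes *some* shortfall. He leaves open the computation of the *largest* shortfall for a given budget. Duan (2026) gives a factor of two for a different planar objective, the cost of completely disconnecting a prescribed number of terminals from a root. We know of no earlier polynomial-time constant-factor guarantee for the shortfall with many demand nodes, even in a planar network with one source.

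Our contributions are as follows.

(i) *A formulation with bounded gap.* We strengthen Theorem 1 of Hien et al. The new formulation is still exact, and its continuous relaxation overestimates the shortfall by a factor of at most three. Its size is polynomial in the network size and $R$ when the network with merged sources has fixed genus.

(ii) *Fortification without integer programs.* On these networks, linear programming yields a fortification that is optimal up to a factor of three in the argument of the disutility. One linear program suffices for finitely many scenarios and a piecewise linear disutility. For bounded demand and a Lipschitz disutility, sampling adds an arbitrarily small error in expectation.

(iii) *Approximate worst-case attacks.* The relaxation can be rounded to an attack that respects the budget and causes at least one third of the largest shortfall. For arc attacks in Zenklusen's balanced setting, with any number of sources and sinks, we obtain one fifth.

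Several ingredients are known. Tracking a budget along closed walks in the dual graph comes from Phillips (1993) and Zenklusen (2010), and measuring the weight that a walk encloses comes from Park and Phillips (1993). Homology is used for cuts on surfaces by Chambers et al. (2012) and Patel (2013). Writing a dynamic program as a flow formulation follows Martin et al. (1990), and uncrossing is classical (Edmonds and Giles 1977).

The difficulty with many demand nodes is that a closed walk can wind around the same demand many times and count it each time. We bound the winding only on average. We then show by uncrossing that every fractional solution reduces to a chain of cheap attacks, which counts at most once, and expensive attacks of total weight less than two.

Section 2 describes the model and states the main theorem. Section 3 applies it to the operator's problem, Section 4 gives two examples, and Section 5 concludes. Appendix A contains the proofs. Appendix B treats partial interdiction and fixed supplies.

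## 2. A network fortification model

### 2.1. Network description

Let $(\mathcal N,\mathcal A)$ be a directed network, possibly with parallel arcs, whose sources have unlimited supply. Every other node $j$ has a random demand $\xi_j\ge0$, which is zero at transshipment nodes. Demand nodes may forward flow, so both the transshipment model and the generic model of Hien et al. are included. We write $\xi(X)=\sum_{j\in X}\xi_j$, and similarly for other vectors. The indicator vector of a set $X$ is $\mathbf 1_X$, and $z^\pm=\max\{\pm z,0\}$.

Arc $e$ has nominal capacity $c_e\ge 0$. The operator protects $y_e^{(1)}\in[0,c_e]$ units of it and builds $y_e^{(2)}\ge0$ indestructible units. The decisions allowed by the operator's budget form a polytope $Y$. The capacity of $e$ is

$$
a_e=c_e+y_e^{(2)}\ \text{ if $e$ is spared},\qquad b_e=y_e^{(1)}+y_e^{(2)}\ \text{ if $e$ is attacked}.
$$

Attacking $e$ costs a positive integer $r_e$, and the interdictor has an integer budget $R\ge1$. Hien et al. take $r_e=1$, in which case we may assume $R\le|\mathcal A|$.

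The *shortfall* of an attack is the total demand left unmet after optimal rerouting. Let $g_B(y,\xi)$ be the largest shortfall over attacks of cost at most $B$, and put $g=g_R$. For a convex nondecreasing disutility $u$, the operator solves

$$
\min_{y\in Y} f(y),\qquad f(y)=\mathbb E\big[u(g(y,\xi))\big]. \tag{1}
$$

We merge all sources into one node $s$ and delete loops. We then make the network strongly connected by adding arcs of capacity zero and attack cost one that cannot be fortified. Neither step changes any shortfall. The added arcs can be drawn inside faces or alongside existing arcs, so they do not increase the genus.

Let $n\ge2$ and $m$ be the resulting numbers of nodes and arcs. We assume that a cellular embedding on an orientable surface of genus $\kappa$ is given. For fixed genus, one can be found in linear time (Mohar 1999).

### 2.2. A reformulation

Let $\delta(X)$ be the set of arcs entering $X$. A *cut attack* is a pair $(X,U)$ with $X\subseteq\mathcal N\setminus\{s\}$ and $U\subseteq\delta(X)$. Its *cost* is $r(U)$, and its *value* is

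$$
\operatorname{val}(X,U)=\xi(X)-a(\delta(X)\setminus U)-b(U).
$$

By the max-flow min-cut theorem, attacking an arc set $W$ causes the shortfall $\max_X\operatorname{val}(X,W\cap\delta(X))$. Hence

$$
g_B(y,\xi)=\max\{\operatorname{val}(X,U): (X,U)\text{ is a cut attack},\ r(U)\le B\}\ \ge 0. \tag{2}
$$

The *vector* of a cut attack is $(\mathbf 1_X,\mathbf 1_{\delta(X)\setminus U},\mathbf 1_U)$. At this vector, the linear function

$$
L(x,\eta,v)=\xi^\top x-a^\top\eta-b^\top v
$$

equals $\operatorname{val}(X,U)$. Up to notation, the program of Hien et al. maximizes $L$ over binary $\eta,v$ and $0\le x\le1$ subject to

$$
x_s=0,\qquad x_j-x_i\le\eta_e+v_e\quad\forall e=(i,j)\in\mathcal A,\qquad r^\top v\le R. \tag{3}
$$

They also impose equality on the arcs leaving a source.

A *layered attack* is an integer vector $(x,\eta,v)$ with $\eta,v\ge0$ that satisfies (3). Its node variables may be negative or larger than one. The following proposition splits such a vector into layers.

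**Proposition 1.** *Let $\pi\in\mathbb Z^{\mathcal N}$ and $\eta,v\in\mathbb Z_+^{\mathcal A}$ satisfy $\pi_j-\pi_i\le\eta_e+v_e$ for every arc $e=(i,j)$. For $t\in\mathbb Z$, put $X_t=\{j:\pi_j\ge t\}$. There are sets $U_t\subseteq\delta(X_t)$ such that*

$$
\sum_t\mathbf 1_{U_t}\le v,\qquad \sum_t\mathbf 1_{\delta(X_t)\setminus U_t}\le\eta .
$$

We next generate layered attacks by walks on the faces of the embedding. Each arc has a left face and a right face, which may coincide. Call $\tau\in\mathbb R^{\mathcal A}$ *balanced* if, for each face, the sum of $\tau_e$ over the arcs having that face on the left equals the sum over the arcs having it on the right. Call $\tau$ a *tension* if there is a $\pi$ with $\tau_e=\pi_j-\pi_i$ for all $e=(i,j)$. There is a matrix $H$, whose rows are the signed incidence vectors of $2\kappa$ simple cycles, such that

$$
\tau\text{ is a tension}\iff \tau\text{ is balanced and }H\tau=0. \tag{4}
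$$

This standard fact is proved in Appendix A.2. Let $H_e$ denote column $e$ of $H$. Each arc $e$ gives three *moves* between faces.

| Move | Direction across $e$ | Added to spending $\rho$ | Added to counter $h$ |
|---|---|---|---|
| spare $e$ | left to right | $0$ | $H_e$ |
| attack $e$ | left to right | $r_e$ | $H_e$ |
| pass $e$ | right to left | $0$ | $-H_e$ |

The *state graph* has an origin, a terminal, idle states $(\rho,h)$, and active states $(\varphi_0,\varphi,\rho,h)$. Here $\varphi_0$ and $\varphi$ are faces, $\rho\in\{0,\dots,R\}$, and $h\in\{-n,\dots,n\}^{2\kappa}$. Its transitions are as follows.

- The origin leads to the idle state $(0,0)$, and every idle state $(\rho,0)$ leads to the terminal.
- For each face $\varphi$, the states $(\rho,h)$ and $(\varphi,\varphi,\rho,h)$ are joined in both directions.
- From $(\varphi_0,\varphi,\rho,h)$, each move out of $\varphi$ leads to the state with the same $\varphi_0$ and updated $\varphi,\rho,h$, provided that this state exists.

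Consider a nonnegative flow from the origin to the terminal. It may have any value and may contain cycles. Let $\eta_e$, $v_e$, and $p_e$ be its totals on the transitions that spare, attack, and pass $e$. Let $\mathcal K$ be the cone of all $(x,\eta,v)$ for which such a flow exists with

$$
x_s=0,\qquad x_j-x_i=\eta_e+v_e-p_e\quad\forall e=(i,j)\in\mathcal A. \tag{5}
$$

**Proposition 2.** *The linear system defining $\mathcal K$ has $O(m^2R(2n+1)^{2\kappa})$ variables and constraints. Moreover,* (a) *$\mathcal K$ contains the vector of every cut attack of cost at most $R$, and* (b) *every point of $\mathcal K$ is a finite nonnegative combination of layered attacks.*

Our formulation is the linear program

$$
\begin{aligned}
\hat g(y,\xi)=\max_{x,\eta,v}\ & \sum_{j\in\mathcal N}\xi_jx_j-\sum_{e\in\mathcal A}\Big((c_e+y_e^{(2)})\eta_e+(y_e^{(1)}+y_e^{(2)})v_e\Big)\\
\text{s.t. }\ &(x,\eta,v)\in\mathcal K,\\
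&0\le x\le1,\qquad \eta+v\le1,\qquad r^\top v\le R,
\end{aligned} \tag{6}
$$

where $\xi_s=0$. Its feasible set does not depend on $c$, $y$, or $\xi$.

**Theorem 1.** *Problem (6) has size $O(m^2R(2n+1)^{2\kappa})$. For every $y\in Y$ and $\xi\ge0$, the following statements hold.*

1. *If $\eta$ and $v$ are required to be binary, the optimal value of (6) is $g(y,\xi)$.*
2. *Without this requirement, for every integer $T\ge0$,*
$$
g(y,\xi)\le\hat g(y,\xi)\le g_T(y,\xi)+\frac{R}{T+1}\,g_{\max\{R,2T\}}(y,\xi). \tag{7}
$$
*In particular, taking $T=\lfloor R/2\rfloor$ gives*
$$
g(y,\xi)\le\hat g(y,\xi)\le\Big(1+\frac{R}{\lfloor R/2\rfloor+1}\Big)g(y,\xi)\le3\,g(y,\xi). \tag{8}
$$
3. *For rational data, an attack of cost at most $R$ and shortfall at least $g(y,\xi)/3$ can be found deterministically, in time polynomial in the encoding length of (6).*

Other choices of $T$ give a smaller factor relative to a stronger interdictor. For $0<\theta\le1$, the choice $T=\lceil R/\theta\rceil$ in (7) gives $\hat g\le(1+\theta)\,g_{2\lceil R/\theta\rceil}$.

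### 2.3. Networks with several sources

Suppose that the original network is drawn in the plane and that its sources lie on $k$ faces. Place a new node in each of these faces and join it to the sources on that face. Connect the new nodes by $k-1$ further edges, and contract all added edges. The result is the network with merged sources. Adding an edge raises the genus by at most one, and contraction does not raise it. We may therefore take $\kappa\le k-1$. Each further arc that violates planarity adds at most one to this bound.

The number and positions of the demand nodes play no role. If all sources lie on the outer face, for example, then (6) has size $O(m^2R)$.

Some restriction on the network is necessary. Wood (1993) shows that it is strongly NP-complete to decide whether removing $R$ arcs can reduce the maximum flow of a network with integer capacities to at most a given integer $V$. With a single demand of $V+1$, this asks whether $g(0,\xi)>0$. Unless P = NP, no polynomial-time method therefore approximates $g$ within a finite factor on all networks.

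## 3. Linear programming and robust stochastic approximation

Put $\hat f(y)=\mathbb E[u(\hat g(y,\xi))]$ and $\hat f^*=\min_{y\in Y}\hat f(y)$. Since $u$ is nondecreasing, (8) gives

$$
f(y)\le\hat f(y)\quad\forall y\in Y,\qquad\qquad \hat f^*\le\min_{y\in Y}\mathbb E\big[u(3g(y,\xi))\big]. \tag{9}
$$

Thus $\hat f$ never understates the operator's risk. It also has the properties needed for stochastic approximation.

**Proposition 3.** *The map $y\mapsto u(\hat g(y,\xi))$ is convex. If $(x^*,\eta^*,v^*)$ solves (6) and $u'\ge0$ is a subgradient of $u$ at $\hat g(y,\xi)$, then*

$$
G(y,\xi)=-u'\cdot(v^*,\ \eta^*+v^*)
$$

*is a subgradient of this map, and $\|G(y,\xi)\|_2\le u'\sqrt{2m}$.*

Algorithm 1 is the method of Nemirovski et al. (2009), as used by Hien et al., with (6) in place of the mixed-integer program.

> **Algorithm 1.**
>
> **Input:** an accuracy $\varepsilon>0$, a bound $D>0$ on the diameter of $Y$, and a bound $\Lambda>0$ on $u'$.
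>
> **Initialization:** Choose $y_{(1)}\in Y$. Set $Q=\lceil2m\Lambda^2D^2/\varepsilon^2\rceil$ and $\lambda=D/(\Lambda\sqrt{2mQ})$.
>
> **For** $l=1,\dots,Q-1$: draw an independent sample $\xi_{(l)}$, solve (6) at $(y_{(l)},\xi_{(l)})$, and let $y_{(l+1)}$ be the Euclidean projection of $y_{(l)}-\lambda G(y_{(l)},\xi_{(l)})$ onto $Y$.
>
> **Output:** $\tilde y=Q^{-1}\sum_{l=1}^Qy_{(l)}$.

**Theorem 2.**

1. *Suppose that $\xi$ has $S$ scenarios and that $u$ is the maximum of $I$ nondecreasing affine functions. One linear program, of size polynomial in $S$, $I$, and the sizes of $Y$ and (6), yields $\hat y\in Y$ with*
$$
f(\hat y)\le\min_{y\in Y}\mathbb E\big[u(3g(y,\xi))\big].
$$
2. *Suppose that $\xi(\mathcal N)\le\bar\xi$ almost surely and that $u$ has a subgradient in $[0,\Lambda]$ at each point of $[0,\bar\xi]$. Algorithm 1, run with these subgradients, returns $\tilde y\in Y$ with*
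$$
\mathbb E\big[f(\tilde y)\big]\le\min_{y\in Y}\mathbb E\big[u(3g(y,\xi))\big]+\varepsilon .
$$

For fixed $\kappa$, unit attack costs, and $u(z)=z$, the first part is a polynomial-time 3-approximation for Problem (1) with explicitly listed scenarios. For $u(z)=z^p$ with $p\ge1$, the second part gives the factor $3^p$, plus $\varepsilon$.

## 4. Illustrative examples

Both examples are planar and have one source and unit attack costs.

**Example 1 (the original relaxation).** Join $s$ to a node $d$ of demand one by $R+1$ unfortified arcs of capacity one. Some arc always survives, so $g=0$, and (8) gives $\hat g=0$. The continuous relaxation of the program of Hien et al. admits $\eta=0$ and $x_d=v_e=R/(R+1)$ on these arcs. It therefore reports a shortfall of at least $R/(R+1)$, and its gap is unbounded.

**Example 2 (tightness of (8)).** Let $T=\lfloor R/2\rfloor$ and $k\ge2$. Join $s$ to a hub by a fully protected arc of capacity $k-1$. Join the hub to each of $k$ nodes $d_1,\dots,d_k$ of demand one by $T+1$ unfortified arcs of capacity one. Since $R<2(T+1)$, an attack isolates at most one demand node. Exactly $k-1$ units can always be delivered, so $g=1$.

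Put $\theta=R/(k(T+1))\le1$. Give weight $\theta$ to each cut attack $(\{d_i\},\delta(\{d_i\}))$ and weight $1-\theta$ to $(\mathcal N\setminus\{s\},\emptyset)$. Each has value one, and the weighted sum of their vectors is feasible for (6). Hence

$$
\hat g\ge1+\Big(1-\frac1k\Big)\frac{R}{T+1}.
$$

Letting $k\to\infty$ shows that the factor $1+R/(\lfloor R/2\rfloor+1)$ is best possible for (6), for every $R$. It tends to three as $R$ grows.

## 5. Conclusion

The inner problem of the fortification model has an exact formulation whose relaxation loses a factor of at most three. When the network with merged sources has fixed genus and $R$ is polynomially bounded, the formulation has polynomial size for any number of demand nodes. The operator can then fortify by linear programming alone, at the price of this factor.

The results do not cover multiple commodities, and they give no polynomial size bound for planar networks with unlimited sources on many faces. We have not tested the formulation numerically. We also do not know whether the shortfall admits a polynomial-time approximation scheme on planar single-source networks.

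## Appendix

## A. Technical proofs

### A.1. Proof of Proposition 1

An arc $e=(i,j)$ enters $X_t$ exactly when $\pi_i<t\le\pi_j$. There are $(\pi_j-\pi_i)^+\le\eta_e+v_e$ such integers $t$. Put $e$ into $U_t$ for $\min\{v_e,(\pi_j-\pi_i)^+\}$ of them. At most $\eta_e$ values of $t$ remain. □

### A.2. Proof of Proposition 2

*The matrix $H$.* Let $F$ be the number of faces. By Euler's formula, $F=m-n+2-2\kappa\le m$. The tensions form the orthogonal complement of the real cycle space, which has dimension $m-n+1=F-1+2\kappa$.

A vector is balanced exactly when it is orthogonal to the signed boundary of every face. These boundaries lie in the cycle space. They are the rows of the incidence matrix of the connected dual graph, so they span a subspace of dimension $F-1$. The fundamental cycles of a spanning tree form a basis of the cycle space. By Gaussian elimination we can select $2\kappa$ of them that, together with the face boundaries, span this space. Taking them as the rows of $H$ proves (4). Each row has at most $n$ nonzero entries, all equal to $\pm1$.

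*Size.* There are $F(R+1)(2n+1)^{2\kappa}$ triples $(\varphi_0,\rho,h)$. Each accounts for $F$ active states and at most $3m+2$ transitions. The other states, transitions, and equations do not change the order of this count.

*Part (a).* Let $(X,U)$ be a cut attack of cost at most $R$, and let $\tau$ be the tension of $\mathbf 1_X$. Select the attack move for each arc of $U$, the spare move for each arc of $\delta(X)\setminus U$, and the pass move for each arc leaving $X$. Since $\tau$ is balanced, equally many selected moves enter and leave each face. The moves therefore split into closed walks on the faces.

Starting from the idle state $(0,0)$, traverse these walks in turn, returning to an idle state after each. The spending never exceeds $r(U)\le R$. Each arc is crossed at most once, so every coordinate of $h$ stays in $[-n,n]$. At the end, $h=H\tau=0$. This gives a walk from the origin to the terminal. One unit of flow along it has $\eta=\mathbf 1_{\delta(X)\setminus U}$ and $v=\mathbf 1_U$, and it satisfies (5) with $x=\mathbf 1_X$.

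*Part (b).* Decompose the flow into simple origin–terminal paths and simple directed cycles, with nonnegative weights. For one such path or cycle, let $\eta',v',p'$ count its moves, and put $\tau'=\eta'+v'-p'$.

Between consecutive idle states, the moves form a closed walk on the faces. The same holds for a cycle that contains no idle state. Hence $\tau'$ is balanced.

The counter $h$ ends where it began, so $H\tau'=0$. By (4), $\tau'$ is the tension of some $\pi'$. Since the network is connected and $\tau'$ is integral, the condition $\pi'_s=0$ determines $\pi'$ uniquely and makes it integral. Also $\tau'\le\eta'+v'$.

On a path, $r^\top v'$ is the final spending, which is at most $R$. On a cycle, $v'=0$, because spending never decreases. Thus $(\pi',\eta',v')$ is a layered attack. By (5) and connectivity, the weighted sum of these vectors is $(x,\eta,v)$. □

### A.3. Proof of Theorem 1

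Fix $y$ and $\xi$, and omit them from the notation. The size bound follows from Proposition 2. By Proposition 2(a), the vector of every cut attack of cost at most $R$ is a binary feasible point of (6). By (2), the optimal value is therefore at least $g$, with or without the binary requirement.

Conversely, let $(x,\eta,v)$ be feasible with $\eta,v$ binary. Put $X=\{j:x_j>0\}$ and $U=\{e\in\delta(X):v_e=1\}$. By (5), every $e\in\delta(X)\setminus U$ has $\eta_e=1$. Since $x\le\mathbf 1_X$ and $\xi,a,b\ge0$, we get $L(x,\eta,v)\le\operatorname{val}(X,U)\le g$. This proves Statement 1.

We now prove the upper bound in (7). For a finite family of cut attacks $(X_k,U_k)$ with weights $z_k\ge0$, define the *load* of node $j$ and the *penalized value* by

$$
\ell_j=\sum_{k:\,j\in X_k}z_k,\qquad \Phi=\sum_kz_k\operatorname{val}(X_k,U_k)-\sum_j\xi_j(\ell_j-1)^+ .
$$

*Step 1: Decomposition.* Let $(x,\eta,v)$ be optimal for (6). By Proposition 2(b), it equals $\sum_i\lambda_i(\pi^i,\eta^i,v^i)$ for layered attacks $(\pi^i,\eta^i,v^i)$ and weights $\lambda_i\ge0$.

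Apply Proposition 1 to each layered attack and keep the nonempty layers with $t\ge1$. They avoid $s$, so they are cut attacks. Their costs sum to at most $r^\top v^i\le R$, and the indicators of their node sets sum to $(\pi^i)^+$. Their values therefore sum to at least

$$
\xi^\top(\pi^i)^+-a^\top\eta^i-b^\top v^i=L(\pi^i,\eta^i,v^i)+\xi^\top(\pi^i)^- .
$$

Give each of these layers the weight $\lambda_i$, and let $q$ be the total number of layers over all $i$. Put $\mu=\sum_i\lambda_i(\pi^i)^-\ge0$. The weighted value of the family is at least $\hat g+\xi^\top\mu$. Its load is $\ell=x+\mu$, so $x\le1$ gives $(\ell-1)^+\le\mu$. Consequently

$$
\Phi\ge\hat g,\qquad \sum_kz_k\,r(U_k)\le r^\top v\le R,\qquad \sum_kz_k\le m. \tag{10}
$$

For the last inequality, strong connectivity gives $|\delta(X_k)|\ge1$, and Proposition 1 gives $\sum_kz_k|\delta(X_k)|\le\sum_e(\eta_e+v_e)\le m$.

If $q=0$, then $\hat g=g=0$ and all claims hold. Assume from now on that $q\ge1$.

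*Step 2: Equal weights.* Fix a positive integer $J$. Replace member $k$ by $\lfloor Jz_k\rfloor$ copies, each of weight $1/J$. Loads and the total weighted cost do not increase. Each original member has value at most $g$, and $g\ge0$. The new family therefore has at most $Jm$ members and satisfies

$$
\Phi\ge\hat g-qg/J. \tag{11}
$$

*Step 3: Uncrossing.* Call a member *cheap* if its cost is at most $T$, and *expensive* otherwise. Suppose that two cheap members $(X,U)$ and $(X',U')$ have node sets neither of which contains the other.

Apply Proposition 1 to the sum of their vectors. Layers 1 and 2 are cut attacks on $X\cup X'$ and $X\cap X'$, where the latter set may be empty. Their total value is at least that of the original pair. Their total cost is at most $r(U)+r(U')\le2T$. Replace the pair by these two cut attacks.

The replacement preserves every load and the number of members. It does not decrease $\Phi$ or increase the total cost, and every member still has cost at most $\max\{R,2T\}$. The sum of the squared sizes of the node sets increases by

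$$
2\,|X\setminus X'|\,|X'\setminus X|\ge2 .
$$

This sum never exceeds $Jmn^2$, so the process stops after at most $Jmn^2$ replacements. The node sets of the cheap members then form a chain $Z_1\supseteq Z_2\supseteq\dots\supseteq Z_M$, with repetitions allowed.

*Step 4: Counting.* Let $w_0$ and $w_1$ be the largest values of a cheap and an expensive member, respectively. Replace either by zero if it is negative or if there is no such member. Then $w_0\le g_T$ and $w_1\le g_{\max\{R,2T\}}$.

Each expensive member costs at least $T+1$, and the total weighted cost is at most $R$. The expensive members thus have total weight at most $R/(T+1)$. They contribute at most $w_1R/(T+1)$ to $\Phi$.

The first $\min\{J,M\}$ members of the chain have total weight at most one. They contribute at most $w_0$.

Each remaining member $k>J$ has value at most $\xi(Z_k)$. Let $M_j$ be the number of chain sets containing $j$. These sets are $Z_1,\dots,Z_{M_j}$, and $M_j/J\le\ell_j$. Hence

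$$
\frac1J\sum_{k>J}\xi(Z_k)=\sum_j\xi_j\Big(\frac{M_j}{J}-1\Big)^+\le\sum_j\xi_j(\ell_j-1)^+ .
$$

The penalty in $\Phi$ therefore covers the contribution of these members. Together with (11), this gives

$$
\hat g-\frac{qg}{J}\le w_0+\frac{R}{T+1}\,w_1\le g_T+\frac{R}{T+1}\,g_{\max\{R,2T\}}. \tag{12}
$$

The number $q$ does not depend on $J$, so letting $J\to\infty$ proves (7). For $T=\lfloor R/2\rfloor$ we have $2T\le R\le2T+1$ and $g_T\le g$, which gives (8).

*Step 5: Finding an attack.* Take $T=\lfloor R/2\rfloor$ and $J=3q(T+1)$. Every final member has cost at most $R$. Put $w=\max\{w_0,w_1\}$. Since $\hat g\ge g$ and $R\le2T+1$, the first inequality of (12) yields

$$
\Big(1-\frac1{3(T+1)}\Big)g\le\Big(3-\frac1{T+1}\Big)w .
$$

Hence $w\ge g/3$. Attack the arc set of a final member of value $w$, or attack nothing if $w=0$. The resulting shortfall is at least $w$.

It remains to bound the running time. A flow decomposition uses at most as many paths and cycles as there are transitions. Each is simple, so the entries of $\pi^i$ are bounded in absolute value by the number of states. Thus $q$, $J$, and the number of replacements are polynomial in the size of (6). This proves Statement 3. □

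### A.4. Proof of Proposition 3

The function $\hat g(\cdot,\xi)$ is a maximum of affine functions of $y$ over a fixed polytope. It is therefore convex, and the gradient $\sigma=-(v^*,\eta^*+v^*)$ of a maximizing function is a subgradient. Composition with the convex nondecreasing function $u$ preserves convexity. Since $u'\ge0$, every $y'\in Y$ satisfies

$$
u(\hat g(y',\xi))-u(\hat g(y,\xi))\ge u'\cdot\big(\hat g(y',\xi)-\hat g(y,\xi)\big)\ge u'\sigma^\top(y'-y).
$$

The vector $\sigma$ has $2m$ entries, all in $[-1,0]$, which gives the norm bound. □

### A.5. Proof of Theorem 2

For Statement 1, write (6), including its flow variables, as

$$
\max\{\omega(y,\xi)^\top\zeta:\ C\zeta\le\beta,\ \zeta\ge0\}.
$$

Here $C$ and $\beta$ are fixed, and $\omega$ is affine in $y$. Let scenario $\xi^k$ have probability $P_k$, and let $u(z)=\max_i(\alpha_i+\sigma_iz)$ with $\sigma_i\ge0$. Problem (6) is feasible and bounded. By linear programming duality, minimizing $\hat f$ is therefore equivalent to

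$$
\begin{aligned}
\min_{y\in Y,\ \theta,\ \nu\ge0}\ &\sum_{k=1}^SP_k\theta_k\\
\text{s.t. }\ &C^\top\nu^k\ge\omega(y,\xi^k), &&\forall k,\\
&\theta_k\ge\alpha_i+\sigma_i\beta^\top\nu^k, &&\forall i,k.
\end{aligned}
$$

An optimal $\hat y$ has $\hat f(\hat y)=\hat f^*$, and (9) gives the claim.

For Statement 2, we use the following result of Nemirovski et al. (2009, Sec. 2.2). Suppose that a convex function on a compact convex set of diameter at most $D$ has unbiased stochastic subgradients with second moment at most $\Omega^2$. With step size $D/(\Omega\sqrt Q)$, the average of the first $Q$ projected subgradient iterates has expected optimality gap at most $D\Omega/\sqrt Q$.

In our case $0\le\hat g\le\xi(\mathcal N)\le\bar\xi$. By Proposition 3, the result applies to $\hat f$ with $\Omega=\Lambda\sqrt{2m}$. Thus $\mathbb E[\hat f(\tilde y)]\le\hat f^*+\varepsilon$, and (9) completes the proof. □

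## B. Extension to partial interdiction and fixed supplies

### B.1. Partial arc interdiction

Hien et al. also allow fractional attacks $v\in[0,1]^{\mathcal A}$ with $\sum_ev_e\le R$, which leave the capacity $(1-v_e)a_e+v_eb_e$ on arc $e$. By the max-flow min-cut theorem, the shortfall is a maximum of affine functions of $v$. It is therefore maximized at a vertex of the attack polytope. For integer $R$ these vertices are binary, so the worst-case shortfall is again $g$. Theorems 1 and 2 thus apply to partial interdiction with unit costs and an integer budget.

### B.2. Many sources with fixed supplies

Now let each node have a net demand $d_j\in\mathbb R$, where a node with $d_j<0$ supplies at most $-d_j$. Assume that $d(\mathcal N)=0$, as in Zenklusen (2010). We do not merge the sources. Instead, $s$ is an arbitrary reference node, and $\kappa$ is the genus of the network itself. A planar network then has $\kappa=0$ for any number of sources and sinks.

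Cut attacks may now use any set $X\subseteq\mathcal N$, and $d$ replaces $\xi$ in $\operatorname{val}$ and $L$. By the max-flow min-cut theorem, the worst-case shortfall $g^\circ$ is still the largest value of a cut attack of cost at most $R$. Define

$$
\begin{aligned}
\hat g^\circ=\max\ &d^\top x-a^\top\eta-b^\top v\\
\text{s.t. }\ &(x,\eta,v)\in\mathcal K,\qquad \eta+v\le1,\qquad r^\top v\le R,\\
&x_j-x_i\le1\quad\forall i,j\in\mathcal N .
\end{aligned} \tag{13}
$$

**Theorem 3.** *Suppose that $d(\mathcal N)=0$. Problem (13) has size $O(m^2R(2n+1)^{2\kappa})$, and $g^\circ\le\hat g^\circ\le5g^\circ$ for every $y\in Y$. For rational data, an attack of cost at most $R$ and shortfall at least $g^\circ/5$ can be found in time polynomial in the encoding length of (13).*

*Proof.* The size bound follows from Proposition 2 and $n\le m$. The proof of Proposition 2(a) applies to every $X\subseteq\mathcal N$ if we use $x=\mathbf 1_X-\mathbf 1_{\mathcal N}$ when $s\in X$. Since $d(\mathcal N)=0$, this shift does not affect the objective. Hence $\hat g^\circ\ge g^\circ$.

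Decompose an optimal solution into layered attacks as in Step 1 of Appendix A.3. This time, keep all layers $t$ with $\min_j\pi^i_j<t\le\max_j\pi^i_j$. Their indicators sum to $\pi^i$ plus a constant vector. We obtain $q$ weighted cut attacks, each of cost at most $R$. Their weighted value is at least $\hat g^\circ$, their weighted cost is at most $R$, and their total weight is at most $m$. The load is $x$ plus a constant vector, so any two loads differ by at most one. As before, we may assume that $q\ge1$.

Carry out Steps 2 and 3 with $T=\lfloor R/2\rfloor$. The weighted value is then at least $\hat g^\circ-qg^\circ/J$, and any two loads differ by at most $1+q/J$. Discard the members whose node set is $\emptyset$ or $\mathcal N$. They have value zero and do not affect differences of loads.

Let $W_0$ and $W_1$ be the total weights of the cheap and the expensive members. We have $W_1\le R/(T+1)$. If the chain of cheap members is nonempty, choose a node $j$ in its smallest set and a node $i$ outside its largest set. Then

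$$
W_0-W_1\le\ell_j-\ell_i\le1+q/J.
$$

The resulting bound on $W_0$ also holds for an empty chain. Let $w\ge0$ be the largest value among the final members and the empty cut attack. All have cost at most $R$, so $w\le g^\circ$. Using $R\le2T+1$, we obtain

$$
\hat g^\circ-\frac{qg^\circ}{J}\le(W_0+W_1)\,w\le\Big(5-\frac2{T+1}+\frac qJ\Big)w .
$$

Letting $J\to\infty$ gives $\hat g^\circ\le5g^\circ$. For $J=3q(T+1)$, the left side is at least $(1-q/J)g^\circ$ and the right side equals $5(1-q/J)w$. Hence $w\ge g^\circ/5$. The running time is bounded as in Step 5. □
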